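# A Short Proof of the Guarantees of a Randomized Algorithm for Robust BMI Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust bilinear matrix inequality (BMI) optimization over a box is considered. A short, self-contained proof is given of the main theorem of Wada and Fujisaki on randomized branch and bound, with the lower bound solver taken to be the analytic center cutting plane method. The convergence of this solver follows from one identity between consecutive centers. The resulting optimality estimate holds for every sample sequence, rather than with high probability. As in the original proof, it refers to the optimum over the boxes that have not been discarded, and an example shows that this restriction is necessary. Adding a margin to one test of the solver removes it.

## 1 Introduction

Many design problems under uncertainty ask for the minimum of a linear function subject to a parameter dependent matrix inequality. Random sampling is a common way to handle the infinitely many constraints. The scenario approach [2] imposes a batch of sampled constraints at once, and sample sizes for BMI constraints are given in [3]. Sequential methods [4–6] test one candidate at a time.

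Wada and Fujisaki [1] combined sequential sampling with branch and bound, which was applied to BMIs without uncertainty in [7]. Their Theorem 1 guarantees probabilistic feasibility, a small gap at termination, and approximate validity of the lower bound. The difficulty lies in the last guarantee. It rests on a lemma about a robust convex solver, quoted from earlier work, and on a union bound over the calls of that solver.

For the analytic center method, the established convergence analysis [8, 9] has four steps. It bounds the drop of a potential by the inverse Hessian of a barrier, compares that Hessian with a simpler matrix, applies a determinant lemma, and solves an implicit inequality for the number of cuts (see [5]).

In this paper, we prove the theorem, including the convergence of the solver, without quoting any such result. There are two simplifications.

* Adding the optimality conditions of two consecutive centers gives an exact identity. This identity and a telescoping trace bound the number of cuts explicitly, with no Hessian estimate, determinant, or implicit inequality. The dependence on the accuracy is worse than in [5, 8], but it fits the iteration budget of [1].
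* A sampled constraint never cuts off a robustly feasible point. Hence the optimality estimate needs no probability, and one of the two union bounds disappears together with its sample size condition.

The other ingredients are known. The potential and the comparison matrix come from [8, 9], and formula (6) below is standard [10]. Shrinking a ball toward a minimizer is the usual argument for cutting plane methods [11]. Our feasibility argument is that of [1], with sample sizes of the type used by Oishi [4].

The copy of [1] available to us has damaged formulas, and its appendix breaks off before the convex solver is stated. We take that solver to be the method of exact analytic centers with objective cuts, because the budget in [1] has the form of the bound in [5]. Remark 2 covers a gradient solver as well. The statement in [1] also needs some corrections, which Remark 1 lists.

Section 2 states the problem. Section 3 gives the algorithm, the theorem, and its proof. Section 4 contains the example, and Section 5 concludes. The convex solver is analyzed in the Appendix.

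## 2 Problem Formulation

Let $X\subset\mathbb R^{n_x}$ and $Y\subset\mathbb R^{n_y}$ be boxes. All boxes are compact and have nonempty interior. The problem is

$$
\min_{x\in X,\;y\in Y}\ c_1^Tx+c_2^Ty\quad\text{s.t.}\quad F(x,y,\delta)\preceq0\quad\forall\delta\in\Delta, \tag{1}
$$

where

$$
F(x,y,\delta)=F_{00}(\delta)+\sum_i x_iF_{i0}(\delta)+\sum_j y_jF_{0j}(\delta)+\sum_{i,j}x_iy_jF_{ij}(\delta).
$$

The matrices $F_{ij}(\delta)$ are symmetric and measurable in $\delta$. Each sample of $\delta$ is drawn from a probability measure $P_\delta$ on $\Delta$, independently of the past. All choices made by the algorithms are assumed measurable.

We write $\gamma^*$ for the optimal value of (1), and $\gamma^*(C)$ for the optimal value within a box $C\subseteq X\times Y$. A minimum over the empty set is $\infty$.

## 3 A Randomized Branch-and-Bound Algorithm for Robust BMI Optimization

### 3.1 Lower bounds

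Put $n=n_x+n_y+n_xn_y\ge3$. Regard $z=(x,y,W)$, with $W=(w_{ij})$, as a point of Euclidean space $\mathbb R^n$, and let $c=(c_1,c_2,0)$. On a box $C$ with sides $[\underline x_i,\bar x_i]$ and $[\underline y_j,\bar y_j]$, we have

$$
\xi\eta\ge0\quad\text{for}\quad \xi\in\{x_i-\underline x_i,\ \bar x_i-x_i\},\quad \eta\in\{y_j-\underline y_j,\ \bar y_j-y_j\}.
$$

Replace $x_iy_j$ by $w_{ij}$ in these inequalities [12] and in $F(x,y,\delta)\preceq0$. Together with $(x,y)\in C$, the results are the *relaxed constraints* at $\delta$.

Let $K(C)$ be the set of $z$ satisfying the relaxed constraints for all $\delta\in\Delta$. It is compact and convex, and it contains $(x,y,xy^T)$ for each feasible $(x,y)\in C$. Therefore

$$
\gamma_L(C):=\min_{z\in K(C)}c^Tz\ \le\ \gamma^*(C). \tag{2}
$$

Fix a resolution $r>0$. Let $r_L(C)$ be the largest radius of a ball in $K(C)$, and let $\omega(C)$ be the maximum minus the minimum of the objective on $C$. Put

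$$
\mu(C)=\frac{\omega(C)}{r_L(C)}\,r,
$$

with $r_L(C)=0$ and $\mu(C)=\infty$ if $K(C)$ has empty interior.

Algorithm 3 in the Appendix estimates $\gamma_L(C)$. It starts from a box in $\mathbb R^n$ whose half-sides are at most $R$, and makes $\ell_2$ cuts with $k_2$ samples each. Its output is $\lambda(C)$, where $\lambda(C)=\infty$ means that no point was accepted. It has a margin parameter $\tau$: the ordinary method is $\tau=0$, and our variant is $\tau=r$. The Appendix proves the following.

**Lemma 1.** *Let $\ell_2\ge n^2(R/r)^4$ and $k_2\ge1$. For every sample sequence, the following statements hold.*

1. *If $\tau=0$, and $r_L(C)\ge r$ or $\lambda(C)<\infty$, then $\lambda(C)\le\gamma_L(C)+\mu(C)$.*
2. *If $\tau=r$, then $\lambda(C)\le\gamma_L(C)+\|c\|r$.*

### 3.2 Upper bounds

Candidate solutions come from random search.

**Algorithm 1** (input: a box $C$ and positive integers $k_1,\ell_1$)

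1. Repeat $\ell_1$ times: draw $(x,y)$ uniformly from $C$, and accept it if $F(x,y,\delta)\preceq0$ for $k_1$ new samples of $\delta$.
2. Return an accepted pair of least objective value, or Null if there is none.

As in [1], one may abandon a candidate that has failed a test or cannot improve the best value. This does not affect the proof.

### 3.3 A randomized branch-and-bound algorithm

**Algorithm 2**

0. Set $\hat\gamma=\infty$, $(\hat x,\hat y)=\text{Null}$, $\kappa=1$, $S=\{X\times Y\}$, and $\lambda(X\times Y)=-\infty$.
1. Remove from $S$ a box with least $\lambda$, and split it into two boxes.
2. For each of these two boxes $C$:
   * Compute $\lambda(C)$ by Algorithm 3 with $k_2(\kappa)$ and $\ell_2$.
   * If $\lambda(C)=\infty$ or $\lambda(C)>\hat\gamma$, discard $C$.
   * Otherwise, add $C$ to $S$, run Algorithm 1 on $C$ with $k_1(\kappa)$ and $\ell_1(\kappa)$, and increase $\kappa$ by one. If a pair with value less than $\hat\gamma$ is returned, store it as $(\hat x,\hat y)$ and its value as $\hat\gamma$.
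3. Set $\hat\gamma_L=\min\{\hat\gamma,\ \min_{C\in S}\lambda(C)\}$. If $S=\emptyset$ or $\hat\gamma-\hat\gamma_L<\varepsilon$, return $(\hat\gamma,\hat x,\hat y)$. Otherwise, go to Step 1.

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$, $\varepsilon,r>0$, and $\tau\in\{0,r\}$. Choose positive integers $k_1(\kappa),\ell_1(\kappa),k_2(\kappa),\ell_2$ such that*

$$
k_1(\kappa)\ge\Big(2\ln(\pi\kappa)+\ln\frac{\ell_1(\kappa)}{6\beta}\Big)\Big/\ln\frac1{1-\alpha}, \tag{3}
$$

$$
\ell_2\ge n^2(R/r)^4. \tag{4}
$$

*For $S\neq\emptyset$, put $\gamma_S^*=\min_{C\in S}\gamma^*(C)$ and $\mu=\max_{C\in S}\mu(C)$. Then the following statements hold.*

1. *The probability that Algorithm 2 returns a pair $(\hat x,\hat y)\ne\mathrm{Null}$ with $P_\delta\{F(\hat x,\hat y,\delta)\preceq0\}\le1-\alpha$ is at most $\beta$.*
2. *Whenever it returns a pair other than $\mathrm{Null}$, we have $\hat\gamma_L\le\hat\gamma\le\hat\gamma_L+\varepsilon$.*
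3. *Let $\tau=0$. In every run, at every visit to Step 3 with $S\ne\emptyset$,*
$$
\hat\gamma_L\le\min_{C\in S}\lambda(C)\le\gamma^*_S+\mu. \tag{5}
$$
*Every discarded box $C$ satisfies $r_L(C)<r$ or $\hat\gamma\le\gamma^*(C)+\mu(C)$.*
4. *Let $\tau=r$. In every run, at every visit to Step 3, we have $\hat\gamma_L\le\gamma^*+\|c\|r$. If $S\neq\emptyset$, then $\|c\|r\le\mu/2$.*

**Proof.** 1. Call $(x,y)$ bad if $P_\delta\{F(x,y,\delta)\preceq0\}\le1-\alpha$. Condition on the history up to and including the draw of a candidate in the $\kappa$-th call of Algorithm 1. If the candidate is bad, it is accepted with probability at most $(1-\alpha)^{k_1(\kappa)}$. By (3), the probability that a bad candidate is ever accepted is at most

$$
\sum_{\kappa\ge1}\ell_1(\kappa)(1-\alpha)^{k_1(\kappa)}\le\sum_{\kappa\ge1}\frac{6\beta}{\pi^2\kappa^2}=\beta .
$$

2. This follows from Step 3, since $\hat\gamma_L=\hat\gamma$ when $S=\emptyset$.

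3. By Lemma 1 and (2), every box with $\lambda(C)<\infty$ satisfies $\lambda(C)\le\gamma^*(C)+\mu(C)$. Minimizing over $S$ gives (5). The same inequality covers a discarded box with finite $\lambda(C)>\hat\gamma$, because $\hat\gamma$ never increases. If $\lambda(C)=\infty$, then $r_L(C)<r$, since otherwise Lemma 1 would give a finite bound.

4. We may assume that (1) has an optimal solution. It lies in a box $C$ that is in $S$ or has been discarded. Lemma 1 and (2) give $\lambda(C)\le\gamma^*+\|c\|r<\infty$. Thus $C\in S$ or $\hat\gamma<\lambda(C)$, and in both cases $\hat\gamma_L\le\lambda(C)$. Finally, evaluating the objective on a largest ball in $K(C)$ gives $\omega(C)\ge2\|c\|r_L(C)$ for every box $C$. Hence $\mu(C)\ge2\|c\|r$. ∎

In particular, a returned pair has value at most $\gamma^*+\mu+\varepsilon$ if $\tau=0$ and an optimal solution remains in a box of $S$. If $\tau=r$, its value is always at most $\gamma^*+\|c\|r+\varepsilon$. Like the theorem of [1], Theorem 1 does not assert termination.

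**Remark 1** (comparison with [1]). Statements 1–3 correspond to the three statements of Theorem 1 in [1], as follows.

* *Budget.* We read the budget of [1] as requiring at least $\max\{50n,\ n^2(R/r)^{104/25}\}$ cuts, with $r<R$. This implies (4). The outer radius is described there in terms of $X\times Y$. We take it to measure the box in which the cuts are made, including the coordinates $W$. No further conditions on $\ell_1$, $k_2$, or $r$ are needed.
* *Statement 1.* Our copy joins the two conditions by "or". The proof in [1] treats "and", as we do.
* *Statement 2.* We read the middle term as $\hat\gamma$. We also cap $\hat\gamma_L$ at $\hat\gamma$, which changes neither the run nor the output. Section 4 shows that both points are needed.
* *Statement 3.* The proof in [1] assigns the optimal value $\infty$ to the discarded region and then writes $\gamma^*$ for the remaining optimum. That quantity is our $\gamma_S^*$. Inequality (5) is therefore the estimate obtained there, with certainty in place of probability $1-\beta$. With the unrestricted optimum it can fail for $\tau=0$, and Statement 4 supplies a repair.

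## 4 A Numerical Example

Let $X=Y=[0,1]$, and minimize $x$ subject to

$$
F(x,y,\delta)=(3/4-x)\,y\le0 .
$$

The feasible set is the union of the segment $y=0$ and the rectangle $x\ge3/4$, so $\gamma^*=0$. Take $\tau=0$ and $\varepsilon=1$, start Algorithm 3 from $[0,1]^3$, and make the first split at $x=1/2$.

On the left box $C_1$, the relaxed constraints give $3y/4\le w\le y/2$, and hence $y=0$. Every analytic center has $y>0$. Thus no center is accepted, and $C_1$ is discarded.

On the right box $C_2$, the point $(7/8,\,1/2,\,7/16)$ satisfies all relaxed constraints strictly, so $r_L(C_2)>0$. For any $r<r_L(C_2)$, we get $\lambda(C_2)\in[1/2,1]$ and $\mu<1/2$. With probability at least $1/2$, Algorithm 1 draws a point with $x\ge3/4$. Algorithm 2 then stops with

$$
\hat\gamma_L\ge1/2>\gamma^*+\mu .
$$

So $\gamma^*$ cannot replace $\gamma^*_S$ in (5), even with confidence $1-\beta>1/2$. Nor can it be the middle term of Statement 2.

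To see why the cap is needed, replace $F$ by the constant $-1$ and take $r$ small. Then $\lambda(C_1)$ and $\lambda(C_2)$ are fixed positive numbers, while $\hat\gamma\to0$ in probability as $\ell_1(1)\to\infty$. Hence $\min_{C\in S}\lambda(C)$ can exceed $\hat\gamma$.

## 5 Concluding Remarks

We have proved the guarantees of Wada and Fujisaki, in the form specified in Remark 1, from first principles. Probability enters only through one union bound for feasibility. The optimality estimate follows from a deterministic fact: no ball of radius $r$ survives $n^2(R/r)^4$ cuts through analytic centers. The ordinary solver may discard a thin part of the feasible set that contains the optimum, and the margin $\tau=r$ restores the guarantee relative to that optimum.

## A A Randomized Algorithm for Robust Convex Optimization

Fix a box $C$. Let $f(z,\delta)$ be any real function, convex in $z\in\mathbb R^n$, that is nonpositive exactly when the relaxed constraints hold at $\delta$. One choice is the sum of the norms of the positive parts of those constraints.

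Let $K_\tau$ be the set of points within distance $\tau$ of $K(C)$. Let $Q_0\supseteq K_\tau$ be a box with half-sides at most $R$. One value of $R$ serves for all $C$, since the relaxed constraints bound $z$ uniformly.

For a polytope given by affine inequalities $s(z)\ge0$, we call the functions $s$ its *slacks*. Its *analytic center* is the point of the polytope that maximizes their product.

**Algorithm 3.** Set $\lambda=\infty$. Perform the following steps for $k=0,\dots,\ell_2-1$, and then return $\lambda(C)=\lambda$.

1. Let $z_k$ be the analytic center of $Q_k$. Draw $k_2$ samples of $\delta$, and for each take a subgradient $g$ of $f(\cdot,\delta)$ at $z_k$.
2. If some sample has $f(z_k,\delta)>\tau\|g\|$, put $h=g$ for that sample (a *feasibility cut*). Otherwise, accept $z_k$, set $\lambda=\min\{\lambda,c^Tz_k\}$, and put $h=c$ (an *objective cut*).
3. Let $a_k=h/\|h\|$, or any unit vector if $h=0$. Obtain $Q_{k+1}$ from $Q_k$ by adding the slack $a_k^T(z_k-z)$.

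Each cut passes through an interior point. Hence every $Q_k$ has nonempty interior, and its center lies in that interior.

**Lemma 2.** *For arbitrary unit vectors $a_k$, if $Q_L$ contains a ball of radius $r$, then $L<n^2(R/r)^4$.*

**Proof.** Analytic centers are preserved by affine changes of coordinates and by positive scaling of slacks. So we may assume that $Q_0=[-1,1]^n$, that $\|a_k\|=1$, and that $Q_L$ contains a ball of radius $\rho=r/R$.

*The identity.* Sums over $s$ run over the $m=2n+k$ slacks of $Q_k$. Optimality of $z_k$ gives $\sum_s\nabla s/s(z_k)=0$, and hence

$$
\sum_s\frac{s(v)}{s(z_k)}=m\qquad\text{for all }v\in\mathbb R^n. \tag{6}
$$

Put $t_s=s(z_{k+1})/s(z_k)>0$. Taking $v=z_{k+1}$ gives $\sum_st_s=m$. Formula (6) for $Q_{k+1}$, with $v=z_k$, gives $\sum_s1/t_s=m+1$, because the new slack vanishes at $z_k$. Adding these, we obtain

$$
\sum_s\frac{\big(s(z_{k+1})-s(z_k)\big)^2}{s(z_k)\,s(z_{k+1})}=\sum_s\Big(t_s+\frac1{t_s}-2\Big)=1. \tag{7}
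$$

Let $d_k=z_k-z_{k+1}$, and let $\sigma_k=a_k^Td_k>0$ be the new slack at $z_{k+1}$. We bound $\sum_{k<L}\sigma_k^4$ from both sides.

*Lower bound.* By (7), $t_s+1/t_s\le3$, so $t_s>1/3$. For $t\ge1/3$ we have $4\ln t\le3t-1/t-2$, since the right side minus the left vanishes at $1$ and has derivative $(3t-1)(t-1)/t^2$. Summing gives

$$
4\sum_s\ln t_s\le3m-(m+1)-2m=-1 .
$$

The maximal product $p_k$ of the slacks of $Q_k$ therefore satisfies $p_0=1$ and $p_{k+1}^4\le p_k^4\sigma_k^4/e$.

At the center of the ball, every slack is at least $\rho$, and one of each two opposite cube slacks is at least $1$. Thus

$$
\rho^{4(n+L)}\le p_L^4\le e^{-L}\prod_{k<L}\sigma_k^4 .
$$

Taking logarithms and using $\ln u\le u/e$, we get

$$
L\le n\ln\frac1{\rho^4}+\sum_{k<L}\ln\frac{\sigma_k^4}{\rho^4}\le\frac{n+\sum_{k<L}\sigma_k^4}{e\rho^4}. \tag{8}
$$

*Upper bound.* In the left sum of (7), the denominators of two opposite cube slacks have product at most $1$, so their reciprocals sum to at least $2$. The denominator of each cut is at most $4n$, the squared diameter of the cube. Hence (7) gives

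$$
d_k^TB_kd_k\le4n,\qquad\text{where}\quad B_k=8nI+\sum_{j<k}a_ja_j^T .
$$

Put $q_k=a_k^TB_k^{-1}a_k\le1/(8n)$. The Cauchy–Schwarz inequality gives $\sigma_k^2\le4nq_k$ and $q_k\le\|B_k^{-1}a_k\|$. From the rank-one formula $B_{k+1}^{-1}=B_k^{-1}-B_k^{-1}a_ka_k^TB_k^{-1}/(1+q_k)$, we obtain

$$
\operatorname{tr}B_k^{-1}-\operatorname{tr}B_{k+1}^{-1}\ge\frac{q_k^2}{1+q_k}\ge\frac{\sigma_k^4}{16n^2+2n}.
$$

Since $\operatorname{tr}B_0^{-1}=1/8$, summing yields $\sum_{k<L}\sigma_k^4\le2n^2+n/4$.

Now (8) gives $L\le(2n^2+5n/4)/(e\rho^4)$. This is less than $n^2/\rho^4$, because $2+5/(4n)<e$ for $n\ge2$. ∎

**Proof of Lemma 1.** We may assume $K(C)\neq\emptyset$. A feasibility cut removes no point of $K_\tau$. Indeed, if $z\in K(C)$ and $\|v-z\|\le\tau$, then

$$
g^T(v-z_k)\le f(z,\delta)-f(z_k,\delta)+\tau\|g\|<0 .
$$

By Lemma 2, every ball of radius $r$ in $K_\tau$ loses some point $v$ to a cut. This must be an objective cut, so

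$$
\lambda(C)\le c^Tz_k\le c^Tv. \tag{9}
$$

Let $z^*\in K(C)$ attain $\gamma_L(C)$.

1. Suppose that $\theta=r/r_L(C)\le1$, and let $D$ be a largest ball in $K(C)$. By convexity, $(1-\theta)z^*+\theta D$ is a ball of radius $r$ in $K(C)$. On it, $c^Tv\le\gamma_L(C)+\theta\omega(C)$, and (9) gives the claim. If instead $r_L(C)<r$ and $\lambda(C)<\infty$, then $\lambda(C)$ is the objective value at a point of $C$. Thus $\lambda(C)\le\gamma_L(C)+\omega(C)\le\gamma_L(C)+\mu(C)$.

2. Apply (9) to the ball of radius $r$ centered at $z^*$. ∎

**Remark 2.** The rule for choosing $z_k$ enters only through Lemma 2. Theorem 1 therefore also holds for the gradient rule $z_{k+1}=z_k-ra_k$, started at the center of $Q_0$, by the perceptron argument [13]. If the ball of radius $r$ centered at $u$ lies in $Q_L$, then $a_k^T(z_k-u)\ge r$ for all $k<L$. Hence $\|z_{k+1}-u\|^2\le\|z_k-u\|^2-r^2$, and so $L\le n(R/r)^2<n^2(R/r)^4$.
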